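# On the Saturation Effects of Weight Decay in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturation in large dimensions is understood for spectral algorithms, and hence for neural networks in the lazy regime. We study it for two-layer ReLU networks in which both layers are optimized with weight decay. The inputs are uniform on $\mathbb S^d$ and $n\asymp d^\gamma$. For $\gamma>6$ and every sufficiently smooth regression function with non-zero mean, we show that the excess risk is at least $d^{-\min\{\gamma-p,\,p+1\}}$ up to logarithms, where $p$ is the even integer with $\gamma\in[2p-1,2p+3)$. The bound holds simultaneously for all regularization parameters and all global minimizers. For $\gamma=7,11,15,\dots$ it determines the exact rate, $\sqrt{d/n}$, even when the regression function is constant. Consequently, weight decay fails to be minimax optimal under every source condition $s>3/4$. This includes the reproducing kernel Hilbert space of the network's own features.

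## 1 Introduction

Consider estimating a function $f_\star$ from $n$ noisy values at random points, with error measured by the *excess risk* $\|\hat f-f_\star\|_{L^2}^2$. Smoothness is commonly described by a source condition $f_\star\in[\mathcal H]^s$, where $\mathcal H$ is a reproducing kernel Hilbert space (RKHS). A method *saturates* if, beyond some value of $s$, no tuning makes it minimax optimal.

In fixed dimension, kernel ridge regression (KRR) saturates for $s>2$ (Li et al., 2023). Lu et al. (2024a) found that saturation starts earlier when $n\asymp d^\gamma$. There, a spectral algorithm with qualification $\tau$ saturates for $s>\tau$ rather than $s>2\tau$, while early-stopped kernel gradient flow is always optimal.

Their motivation was neural networks. In the lazy regime, their result compares a quadratic penalty with early stopping. However, a network that minimizes the squared loss plus the usual weight decay is not lazy. Its neurons depend on the labels, and its output is a non-linear function of them. This leaves the following question:

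> *Does a quadratic penalty still saturate in large dimensions when the network is free to learn its features?*

We show that it does, and that it saturates earlier and at a slower rate than KRR.

### 1.1 Related work

**Spectral algorithms in large dimensions.** The theory now includes exact minimax constants (Lu et al., 2024b), learning curves (Lu et al., 2026), product kernels (Zhou et al., 2026) and comparisons between filters (Kim et al., 2026). The algorithms analyzed in these works are linear in the labels.

**Networks with weight decay.** Weight decay is equivalent to a variation-norm penalty (Neyshabur et al., 2015), for which Rademacher complexity gives the upper bound $\sqrt{d/n}$ in our normalization (Bach, 2017). In fixed dimension, norm-regularized networks on the unit ball are minimax optimal up to logarithms for smoothness up to $(d+3)/2$ (Parhi and Nowak, 2023; Yang and Zhou, 2024). On the sphere, this order of smoothness corresponds to $s=1$.

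The closest earlier work is Petrini et al. (2022). For noiseless data in fixed dimension, they predicted that feature learning is worse than lazy training on smooth targets, using an analysis on the circle, an ansatz in higher dimensions, and experiments. Mao and Xu (2025) proved a fixed-dimensional saturation theorem for approximation with quasi-uniform neurons. Bellec (2018) gave general lower bounds on the in-sample error of convex penalized estimators. We know of no earlier result that determines the excess risk of these networks on a smooth target when $n\asymp d^\gamma$.

### 1.2 Our contributions

**Theorem 1.1** (Informal version of Theorems 3.1 and 3.2). *Let $s>1$ and $\gamma>6$, and let $p$ be the even integer with $\gamma\in[2p-1,2p+3)$. Up to logarithmic factors, the optimally tuned network satisfies*
$$d^{-\min\{\gamma-p,\;p+1\}}\ \lesssim\ \|\hat f-f_\star\|_{L^2}^2\ \lesssim\ d^{-(\gamma-1)/2}.$$
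*The two sides agree when $\gamma=7,11,15,\dots$*

In more detail:

1. Theorem 3.1 holds for all regularization parameters at once. It therefore covers cross-validation, oracle tuning and networks that nearly interpolate.
2. Corollary 3.3 shows that weight decay is not minimax optimal for any $s>3/4$. In particular it is suboptimal on $\mathcal H$ itself, in contrast with fixed dimension.
3. Theorem 4.1 removes the assumption on the mean and covers all $\gamma>1$, with a weaker bound, for minimizers with linearly independent neurons. It also shows that such minimizers have at most about $\sqrt{nd}$ neurons when their norm is bounded.

For other values of $\gamma$, the two sides in Theorem 1.1 differ by at most a factor $d$. We do not close this gap.

## 2 Preliminaries

Put $D=d+1$. We observe $n$ independent samples from
$$y=f_\star(x)+\epsilon,$$
where $x$ is uniform on $\mathbb S^d\subset\mathbb R^D$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $x$ with $\sigma>0$ fixed.

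### 2.1 Two-layer networks with weight decay

For $w\in\mathbb R^D$ let $\phi_w(x)=\sqrt D\,(w\cdot x)_+$. The factor $\sqrt D$ only rescales the regularization parameter. A *solution* at $\lambda>0$ is a function $\hat f=\sum_{l=1}^M a_l\phi_{w_l}$ given by a global minimizer of
$$\frac1{2n}\sum_{i=1}^n\Big(y_i-\sum_{l=1}^M a_l\phi_{w_l}(x_i)\Big)^2+\frac\lambda2\sum_{l=1}^M\big(a_l^2+|w_l|^2\big).\tag{1}$$

A solution is *irreducible* if its distinct active neurons, normalized to $|w|=1$, are linearly independent on the sample. Every solution with the fewest active neurons is irreducible, because one can otherwise move along a linear dependence until a coefficient vanishes.

### 2.2 The interpolation space

Freezing the hidden layer at uniformly random unit weights gives the kernel $K(x,x')=\mathbb E_w\phi_w(x)\phi_w(x')=\Phi(x\cdot x')$, where (Cho and Saul, 2009)
$$\Phi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}=\frac t4+\sum_{\ell\ge0}\Phi_{2\ell}t^{2\ell},\qquad \Phi_{2\ell}=\frac{\binom{2\ell}{\ell}4^{-\ell}}{2\pi(2\ell-1)^2}.\tag{2}$$
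Note that $\Phi_{2\ell}\asymp\ell^{-5/2}$.

Let $\mathcal H$ be the RKHS of $K$. Let $\mu_l$ be its eigenvalue on the spherical harmonics of degree $l$, which have dimension $N(d,l)$. Since the trace is $\Phi(1)=1/2$,
$$\mu_0\ge\frac1{2\pi},\qquad \mu_l\le\frac1{2N(d,l)},\qquad \mu_l=0\ \text{ for odd }l\ge3.\tag{3}$$
Here $N(d,l)$ increases with $l$, and $N(d,l)\asymp d^l$ for fixed $l$.

Writing $f_l$ for the degree-$l$ component of $f$, the space $[\mathcal H]^s$ has squared norm $\sum_l\mu_l^{-s}\|f_l\|_{L^2}^2$, with $f_l=0$ whenever $\mu_l=0$.

### 2.3 Assumptions

**Assumption 1.** We have $c_1d^\gamma\le n\le c_2d^\gamma$ for fixed $c_1,c_2>0$ and $\gamma>1$. The width satisfies $n\le M\le nd$.

Width $n$ already attains the infimum of (1) over all widths. The upper limit on $M$ is used only for solutions of large norm, in Lemma A.2.

**Assumption 2** (Source condition). For fixed $s>1$, $R>0$ and $c_0\in(0,1]$, we have $\|f_\star\|_{[\mathcal H]^s}\le R$ and $|\mathbb Ef_\star(x)|\ge c_0$.

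The condition on the mean is the degree-zero part of Assumption 2(b) in Lu et al. (2024a). Fixed non-zero constants satisfy Assumption 2 for every $s>1$.

*Notations.* Constants $c,C>0$ depend only on the fixed parameters. The letter $L$ denotes a factor $(\ln d)^C$. All three may change from line to line, and $d$ is always large. "With high probability" means with probability tending to one as $d\to\infty$. We put $\nu=\sqrt{D/n}$.

### 2.4 Review of the previous results

We compare the network with two standard benchmarks.

**Proposition 2.1.** *Suppose that $\|f_\star\|_{[\mathcal H]^s}\le R$.*

*(i) For $s>0$ and even $q\ge2$, the projection estimator of degree $q$ has expected excess risk at most $C(d^{q-\gamma}+d^{-s(q+2)})$.*

*(ii) (Bauer et al., 2007.) For $s\ge1$, suitably stopped kernel gradient flow has excess risk $O_{\mathbb P}(n^{-s/(s+1)})$, with constants independent of $d$. The same holds for KRR when $1\le s\le2$.*

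In (i), the coefficient of each orthonormal harmonic $Y$ of degree at most $q$ is estimated by $n^{-1}\sum_iy_iY(x_i)$. By the addition formula the total variance is at most $Cd^q\,\mathbb Ey^2/n$, and (3) bounds the bias.

## 3 Main results

### 3.1 A lower bound for every regularization parameter

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Let $k\ge2$ be an even integer with $k+2<\gamma$. With high probability, for every $\lambda>0$, every solution satisfies*
$$\|\hat f-f_\star\|_{L^2}^2\ \ge\ \frac1L\min\Big\{\frac{d^k}{n},\ d^{1-k}\Big\}.$$
*In particular, if $\gamma>6$ and $p$ is the even integer with $\gamma\in[2p-1,2p+3)$, the excess risk is at least $d^{-\min\{\gamma-p,\,p+1\}}/L$.*

The second statement follows by taking $k=p$ when $\gamma\le2p+1$, and $k=p+2$ otherwise.

The proof shows that the network is forced to fit the degree-$k$ component of the noise. An accurate solution must have neurons whose tensors $w^{\otimes(k-1)}$ occupy about $d^{k-1}$ dimensions. We resample the degree-$k$ noise and move every neuron slightly towards the new noise. The gains from these moves add up, while the changes in the function largely cancel. The optimal value barely changes under resampling, so the solution must already have collected a comparable gain from the original noise.

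### 3.2 Exact convergence rate and saturation

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\lambda^\star=C\sqrt{d\ln d/n}$ with $C$ large. With high probability, every solution at $\lambda^\star$ has excess risk at most $L\sqrt{d/n}$. Hence, for $\gamma\in\{7,11,15,\dots\}$, with high probability*
$$\frac1L\sqrt{\frac dn}\ \le\ \inf_{\lambda>0}\ \inf_{\hat f\text{ solution at }\lambda}\|\hat f-f_\star\|_{L^2}^2\ \le\ L\sqrt{\frac dn}.$$

The upper bound is the standard one and uses only that $f_\star$ has bounded variation norm. At these values of $\gamma$, no amount of smoothness improves it.

**Corollary 3.3.** *Under Assumption 1, in each of the following cases, weight decay with any tuning rule is worse than minimax on the radius-$R$ ball of $[\mathcal H]^s$ by a positive power of $d$:*

1. *$s>3/4$ and $\gamma=7$;*
2. *$s\ge1$, and $\gamma>6$ lies in none of the intervals $[4i,4i+1]$, $i\in\mathbb N$;*
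3. *$s>5/4$ and $\gamma>6$.*

*Proof.* The ball contains the constant $R(2\pi)^{-s/2}$, to which Theorem 3.1 applies. Let $k\ge4$ be the even integer with $\gamma\in(2k-3,2k+1]$, so that $k+2<\gamma$. The rate exponent of weight decay is at most $\max\{\gamma-k,k-1\}$. Proposition 2.1(i) with $q=k-2$ gives the exponent $\min\{\gamma-k+2,sk\}$, which is strictly larger in each case. ∎

## 4 General regression functions and new phenomena

The odd part of every function in $\mathcal H$ is linear. The norm $b$ of the even part $(f_\star(x)+f_\star(-x))/2$ is therefore the $L^2$ distance from $f_\star$ to the linear functions.

**Theorem 4.1.** *Suppose that Assumption 1 holds, $\|f_\star\|_{\mathcal H}\le R$ and $b\ge d^{-C}$. Let $\lambda=\lambda(d)>0$ be deterministic. With high probability, every irreducible solution satisfies*
$$m\le C(1+J)\sqrt{nd\ln d}\qquad\text{and}\qquad\|\hat f-f_\star\|_{L^2}^2\ge\frac{b^2}{L\sqrt{nd}},$$
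*where $m$ is its number of distinct active neurons and $J=\sum_l|a_l||w_l|$.*

The table lists exponents $\zeta$ for an excess risk of $d^{-\zeta}$.

| $\gamma$ | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| Weight decay attains | 3 | 3.5 | 4 | 4.5 | 5 |
| Weight decay cannot exceed | 3 | 4 | 5 | 5 | 5 |
| Projection attains, $s=1$ | 4 | 4 | 5 | 6 | 6 |
| Projection attains, $s=2$ | 5 | 6 | 7 | 8 | 8 |

**Saturation on the RKHS itself.** For $\gamma=7,11,\dots$, weight decay loses a factor $d$ on the ball of $\mathcal H$, up to logarithms. Large dimension thus lowers the saturation threshold for networks, as Lu et al. (2024a) found for spectral algorithms.

**Learning the features can be worse than freezing them.** For $\gamma>6$, the exponent in Theorem 3.1 is at most $(\gamma+1)/2$. By Proposition 2.1(ii), kernel gradient flow is polynomially better whenever also $\gamma>(s+1)/(s-1)$. For $s\ge2$, so is KRR.

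**Periodic behavior.** The lower bound has plateaus of length two and period four in $\gamma$. It meets the upper bound at the right end of each plateau.

## 5 Conclusion

We have shown that learning the features does not remove the saturation caused by a quadratic penalty. For $\gamma>6$, the best excess risk of weight decay on smooth targets lies between $(nd)^{-1/2}$ and $(d/n)^{1/2}$ up to logarithms. It equals the latter for $\gamma=7,11,15,\dots$

The results concern global minimizers, Gaussian noise, and networks without a separate output intercept. It remains open whether Theorem 3.1 is sharp for every $\gamma>6$, and whether saturation already occurs for some $s\le3/4$.

## A Proof of Theorem 3.1 and Theorem 3.2

Sections A.1 and A.2 use only Assumption 1 and $\|f_\star\|_{\mathcal H}\le R$. The latter follows from Assumption 2 because $\mu_l\le1$.

### A.1 Convex formulation

For a finite signed measure $\pi$ on $\mathbb S^d$, put $g_\pi=\int\phi_w\,d\pi(w)$ and
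$$J(g)=\inf\{|\pi|(\mathbb S^d):g=g_\pi\}.$$
The map $\pi\mapsto g_\pi$ multiplies harmonics of degree $l$ by $\pm\sqrt{\mu_l}$. Thus $f_\star=g_\rho$ for a density $\rho$, relative to the uniform probability measure, with $\|\rho\|_{L^2}=\|f_\star\|_{\mathcal H}\le R$. Let $\bar\rho$ be its mean.

Write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, identifying a function with its values on the sample. From now on $y$ and $\epsilon$ denote vectors in $\mathbb R^n$. Define
$$F_\epsilon(g)=\langle\epsilon,g-f_\star\rangle_n-\tfrac12\|g-f_\star\|_n^2-\lambda J(g),\qquad\Psi_\lambda(\epsilon)=\max_gF_\epsilon(g).$$

By Carathéodory's theorem, the sample values of any $g$ are reproduced by at most $n$ neurons with total weight at most $J(g)$. Also $(a^2+|w|^2)/2\ge|a||w|$, with equality after rescaling. Since $M\ge n$, every solution therefore maximizes $F_\epsilon$. It has the form $\hat f=g_\pi$, where $\pi$ has $m\le M$ atoms and $|\pi|(\mathbb S^d)=J(\hat f)$. Put
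$$h=\hat f-f_\star,\qquad r=\|h\|_{L^2},\qquad J=J(\hat f),\qquad V=\langle\epsilon,h\rangle_n.$$

The fitted vector is a proximal map of $y$. Hence $\Psi_\lambda$ is convex, its gradient with respect to $\langle\cdot,\cdot\rangle_n$ is $h$, and $\epsilon\mapsto h$ is $1$-Lipschitz in $\|\cdot\|_n$. Comparing $\hat f$ with $0$, with $f_\star$, and with its own multiples gives
$$\tfrac12\|y-\hat f\|_n^2+\lambda J\le\tfrac12\|y\|_n^2,\qquad\tfrac12\|h\|_n^2+\lambda(J-R)\le V,\qquad\lambda J=\langle\epsilon-h,\hat f\rangle_n.\tag{4}$$

Let $T_\ell(\pi)=\int w^{\otimes\ell}(w^{\otimes\ell})^\top d\pi(w)$. Since $\langle\phi_w,\phi_{w'}\rangle_{L^2}=\Phi(w\cdot w')$, the even part of $g_\pi$ has squared norm $\sum_\ell\Phi_{2\ell}\|T_\ell(\pi)\|_{HS}^2$. By Cauchy–Schwarz,
$$\|T_\ell(\rho)\|_{HS}^2\le R^2\,\mathbb E(w\cdot w')^{2\ell}\le R^2(2\ell/D)^\ell.$$
Applying the first identity to $\pi-\rho$ gives, for $\ell\ge1$,
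$$|\pi(\mathbb S^d)-\bar\rho|\le3r,\qquad\|T_\ell(\pi)\|_{HS}\le C\ell^{5/4}r+R(2\ell/D)^{\ell/2}.\tag{5}$$

The next lemma is proved in Appendix C. We work on its event throughout.

**Lemma A.1.** *Let $H(w)=\langle\epsilon,\phi_w\rangle_n$. There are $A=C\nu\sqrt{\ln d}$ and $L_0=(\ln d)^C$ such that the following hold with high probability.*

*(a) $\|\phi_w-\phi_{w'}\|_n\le2|w-w'|$ for all $w,w'\in\mathbb R^D$, and $\sigma/2\le\|\epsilon\|_n\le2\sigma$.*

*(b) $|H(w)|\le A$ and $|H(w)-H(w')|\le A(|w-w'|+1/d)$ for all $w,w'\in\mathbb S^d$.*

*(c) For all $g$, $\|g\|_n\le L(\|g\|_{L^2}+\nu J(g))$ and $\|g\|_{L^2}\le L(\|g\|_n+\nu J(g))$.*

*(d) Every solution, at every $\lambda$, has $J\le L_0/\nu$ and $\|y-\hat f\|_n^2\le2\lambda L_0/\nu$. If $J\ge2R$, then $V\ge J\nu/L_0$.*

### A.2 Solutions of large norm

The next bound uses the rank of a moment matrix, as in the bound of Welch (1974).

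**Lemma A.2.** *There is $L_1=(\ln d)^C$ such that every solution with $r\le1$ and $J\ge L_1$ satisfies $r\ge J/(L\sqrt m)$.*

*Proof.* Let $H^e(w)=(H(w)+H(-w))/2$. The odd part of $h$ equals $\phi_v-\phi_{-v}$ for some $|v|\le r$. By Lemma A.1(b) and (d), for $L_1$ large,
$$\int H^ed\pi\ge V-AR-2Ar\ge\frac{J\nu}{2L_0}.\tag{6}$$

Put $\vartheta=(L_0\ln d)^{-1}$ and $\ell=\lceil3\vartheta^{-2}\ln(nd)\rceil$. For $u\in[-A,A]$, let $\Sigma_\pm$ be the matrix $T_\ell$ of the restriction of $|\pi|$ to $\{\pm(H^e-u)>A\vartheta\}$. If $w$ and $w'$ lie in these two different sets, Lemma A.1(b) gives $|w\pm w'|\ge\vartheta$. Then $(w\cdot w')^{2\ell}\le e^{-\ell\vartheta^2}\le(nd)^{-3}$, so $\operatorname{tr}(\Sigma_+\Sigma_-)\le J^2(nd)^{-3}$.

Let $\Pi$ be the spectral projection of $\Sigma_+$ for eigenvalues above $J(nd)^{-2}$. Since $\Sigma_+$ has rank at most $m\le nd$,
$$\operatorname{tr}((I-\Pi)\Sigma_+)\le\frac J{nd},\qquad\operatorname{tr}(\Pi\Sigma_-)\le\frac{(nd)^2}{J}\operatorname{tr}(\Sigma_+\Sigma_-)\le\frac J{nd}.$$
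Compare $\mathbf 1\{H^e(w)>u\}$ with $|\Pi w^{\otimes\ell}|^2$, and use $\operatorname{tr}(\Pi T_\ell(\pi))\le\sqrt m\|T_\ell(\pi)\|_{HS}$. This gives
$$\pi(H^e>u)\le\sqrt m\,\|T_\ell(\pi)\|_{HS}+\frac{2J}{nd}+|\pi|\big(|H^e-u|\le A\vartheta\big).$$
Integrating over $u\in[-A,A]$,
$$\int H^ed\pi\le2A\Big(\sqrt m\,\|T_\ell(\pi)\|_{HS}+\frac{2J}{nd}+\vartheta J\Big)+A|\pi(\mathbb S^d)|.$$
Since $|\pi(\mathbb S^d)|\le R+3$, comparison with (6) gives $\sqrt m\|T_\ell(\pi)\|_{HS}\ge J/L$. Now apply (5), whose last term is smaller than every power of $1/d$. ∎

### A.3 The neurons of an accurate solution are spread out

In Sections A.3–A.5, Assumption 2 holds, $\gamma>4$, and $k$ is any even integer with $2\le k<\gamma$. By symmetry we may assume $\mathbb Ef_\star\ge c_0$, so that $\bar\rho\ge c_0$. We consider only solutions with $r\le c_0/6$. By (5), they satisfy
$$J\ge\pi(\mathbb S^d)\ge\bar\rho-3r\ge c_0/2.\tag{7}$$

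Put
$$j=k-1,\qquad\omega=\sqrt{D^k/n}=\nu D^{j/2},\qquad\alpha=(L_0\ln d)^{-j},\qquad N=\lfloor\alpha^2D^j\rfloor.$$
Fix a $1/d$-net of $\mathbb S^d$ with at most $(3d)^D$ points, and let $\tilde w$ be a net point nearest to $w$.

**Lemma A.3.** *With high probability, the following holds for every $\lambda$ and every solution with $\max\{r,\|h\|_n\}\le JD^{-j/2}$. There is an orthogonal projection $\Pi$ on $(\mathbb R^D)^{\otimes j}$ such that the vectors $t_w=(I-\Pi)\tilde w^{\otimes j}$ satisfy*
$$\int|t_w|^2d|\pi|\ge\frac{\alpha^3J}2,\qquad\int t_wt_w^\top d|\pi|\preceq\frac{2J}{\alpha^3N}\,I.$$

*Proof.* **I. A greedy subspace.** For a subspace $U$ with projection $\Pi_U$, put $t^U_w=(I-\Pi_U)\tilde w^{\otimes j}$ and $\Sigma_U=\int t^U_w(t^U_w)^\top d|\pi|$.

Adding $\tilde w^{\otimes j}$ to $U$ lowers $\operatorname{tr}\Sigma_U$ by $\langle t^U_w,\Sigma_Ut^U_w\rangle/|t^U_w|^2$. Averaging with weights $|t^U_w|^2d|\pi|$ shows that some atom lowers it by at least $\operatorname{tr}(\Sigma_U^2)/J$. The initial trace is $J$. After at most $N$ steps we therefore reach a subspace $U$, spanned by tensors of net points, with $\operatorname{tr}(\Sigma_U^2)\le J^2/N$.

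The eigenvalues of $\Sigma_U$ above $2J/(\alpha^3N)$ sum to at most $\alpha^3J/2$. Let $\Pi$ project onto the span of $U$ and the corresponding eigenvectors. It remains to prove that $\operatorname{tr}\Sigma_U\ge\alpha^3J$.

**II. The case $J\le2R$.** By (5) and (7),
$$\operatorname{tr}\Sigma_U\ge\pi(\mathbb S^d)-\operatorname{tr}(\Pi_UT_j(\pi))-\frac Cd\ge\frac{c_0}2-C\sqrt N\,D^{-j/2}-\frac Cd\ge\frac{c_0}4\ge\alpha^3J.$$

**III. The case $J>2R$.** First fix a deterministic $U$ of dimension at most $N$, and let
$$W_U=\{w\in\mathbb S^d:|(I-\Pi_U)w^{\otimes j}|\le2\alpha\}.$$
Diakonikolas and Kane (2020) bound covering numbers of such sets. We need only their Gaussian width.

Let $Z\sim N(0,I_D)$. The Hermite decomposition gives $\mathbb E[Z^{\otimes j}(Z^{\otimes j})^\top]=j!\,\Pi_{\rm sym}+E$, where $\Pi_{\rm sym}$ projects onto symmetric tensors and $E\succeq0$. Moreover,
$$\operatorname{tr}E=\prod_{i=0}^{j-1}(D+2i)-\prod_{i=0}^{j-1}(D+i)\le CD^{j-1}.$$
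Thus $\mathbb E|\Pi_UZ^{\otimes j}|^2\le C\alpha^2D^j$. On $W_U$ we have $|Z\cdot w|^j\le|\Pi_UZ^{\otimes j}|+2\alpha|Z|^j$, so
$$\mathbb E\sup_{W_U}|Z\cdot w|\le C\alpha^{1/j}\sqrt D.$$
Condition on a design satisfying the first bound in Lemma A.1(a). The Sudakov–Fernique inequality gives $\mathbb E\sup_{W_U}|H|\le C\alpha^{1/j}\nu$ and $\mathbb E\sup_{\mathbb S^d}|H|\le C\nu$.

For $B>0$, consider the supremum of $\langle\epsilon,g_{\pi'}-f_\star\rangle_n$ over measures $\pi'$ with
$$|\pi'|(\mathbb S^d)\le B,\qquad|\pi'|(W_U^c)\le\alpha B,\qquad\|g_{\pi'}-f_\star\|_n\le BD^{-j/2}.$$
Its mean is at most $CB\alpha^{1/j}\nu$. By Gaussian concentration, it exceeds its mean by more than $\sigma BD^{-j/2}\sqrt{2u/n}$ with probability at most $e^{-u}$.

Take $u=3DN\ln d$. Apply a union bound over all $U$ spanned by at most $N$ tensors of net points, and over all powers of two $B\in[2R,n]$. With high probability, all these suprema are at most $CB\nu\alpha^{1/j}\sqrt{\ln d}$.

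Return to the greedy $U$, and suppose that $\operatorname{tr}\Sigma_U<\alpha^3J$. Markov's inequality gives $|\pi|(W_U^c)\le\alpha J$. Taking $B\in[J,2J)$, we obtain $V\le CJ\nu/(L_0\sqrt{\ln d})$. This contradicts Lemma A.1(d). ∎

### A.4 Resampling the noise of degree $k$

Comparing a Gaussian maximum with a partly resampled copy is an idea from Chatterjee (2014) and Ding et al. (2015).

Condition on the design and on the map $\mathcal Q:(\mathbb R^n,\|\cdot\|_n)\to(\mathbb R^D)^{\otimes k}$ of Lemma C.2. Since $\|\mathcal Q\|\le1$, on an enlarged probability space we can write
$$\epsilon=\epsilon^0+\frac\sigma{\sqrt n}\mathcal Q^*G.$$
Here $G$ is a tensor of independent standard normal variables, and $\epsilon^0$ is an independent centered Gaussian vector with covariance at most $\sigma^2I$.

Let $G'$ be a fresh copy of $G$, let $\mathbb E'$ denote expectation over $G'$, and put
$$\epsilon'=\epsilon^0+\frac\sigma{\sqrt n}\mathcal Q^*G',\qquad\Gamma=\mathbb E'\Psi_\lambda(\epsilon')-F_{\epsilon^0}(\hat f).$$

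**Lemma A.4.** *With high probability, for all $\lambda\in[1/n,1]$ and all solutions, $\Gamma\le C\omega(\|h\|_n+\nu)$.*

*Proof.* A differentiable convex function $\psi$ of a standard Gaussian vector satisfies
$$\mathbb P\big(\psi\le\mathbb E\psi-u\,(\mathbb E|\nabla\psi|^2)^{1/2}\big)\le e^{-u^2/2}\tag{8}$$
(Bobkov and Götze, 1999). To see this, let the event have probability $P$. The transport inequality of Talagrand (1996a) couples the Gaussian with its conditioning on the event at mean squared distance at most $2\ln(1/P)$. Convexity and Cauchy–Schwarz then give $u\le\sqrt{2\ln(1/P)}$.

Given $\epsilon^0$, apply (8) to $\psi(G)=\Psi_\lambda(\epsilon)$ with $u=\ln n$. With high probability $|G|\le2D^{k/2}$. Since $\nabla\psi=\sigma\mathcal Qh/\sqrt n$ and $h$ is $1$-Lipschitz in the noise,
$$(\mathbb E'|\nabla\psi(G')|^2)^{1/2}\le\frac{\sigma}{\sqrt n}\big(\|h\|_n+3\sigma\omega\big).$$
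A union bound over a geometric grid in $[1/n,1]$ with ratio $1+n^{-4}$ gives, on that grid,
$$\mathbb E'\Psi_\lambda(\epsilon')-\Psi_\lambda(\epsilon)\le\frac{C\ln n}{\sqrt n}(\|h\|_n+\omega).\tag{9}$$

By (4), $|\Psi_\lambda-\Psi_{\lambda'}|\le\frac12\|y\|_n^2|\ln(\lambda/\lambda')|$, and the same holds for the resampled data. The optimality conditions give $\|h_\lambda-h_{\lambda'}\|_n^2\le|\lambda-\lambda'||J_\lambda-J_{\lambda'}|$. Moving to the nearest grid point thus changes each term of (9) by $O(n^{-2})$, so (9) holds on all of $[1/n,1]$.

Finally,
$$\Psi_\lambda(\epsilon)-F_{\epsilon^0}(\hat f)=\frac{\sigma}{\sqrt n}\langle G,\mathcal Qh\rangle\le2\sigma\omega\|h\|_n.$$
Add this to (9) and use $\ln n/\sqrt n\le\nu\le\omega$. ∎

### A.5 Moving the neurons

**Proposition A.5.** *With high probability, for every $\lambda>0$, every solution with $r\le c_0/6$ satisfies*
$$\bar r:=r+J\nu\ \ge\ \frac1L\min\{\omega,\ JD^{-j/2}\}.$$

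*Proof.* We may assume that
$$\bar r\le\min\{\omega,JD^{-j/2}\}/L_*\tag{10}$$
for a power $L_*$ of $\ln d$ as large as we wish. The factors $L$ below do not depend on $L_*$. Multiplying the two bounds in (10) gives $\bar r^2\le J\nu/L_*^2$.

By Lemma A.1(c) and (7), $\|h\|_n\le L\bar r=o(1)$, and Lemma A.3 applies. The last identity in (4) gives
$$\lambda\le A+2\|h\|_n\le L\bar r\le1.$$
If $\lambda<1/n$, Lemma A.1(d) would give $\|\epsilon-h\|_n=o(1)$, contradicting $\|\epsilon\|_n\ge\sigma/2$. So Lemma A.4 also applies, and
$$\Gamma\le L\omega\bar r.\tag{11}$$
We now bound $\Gamma$ from below.

**I. The competitor.** Put $\theta=\alpha^6/(\ln d)^2$ and let $Z\sim N(0,I_D)$. For $w\in\mathbb S^d$ define
$$S\phi_w=\mathbb E\,\phi_{(1-\theta^2)w+\theta Z/\sqrt D},$$
and extend $S$ linearly. By homogeneity and rotation invariance, $S$ is convolution with a positive zonal measure of mass
$$s_0=\mathbb E\big|(1-\theta^2)w+\theta Z/\sqrt D\big|\le1-\theta^2/4.$$
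It therefore multiplies the harmonics of each degree by a number in $[-1,1]$, and constants by $s_0$.

Let $f^\circ=g_{\rho^\circ}$, where $\rho^\circ$ is the part of $\rho$ of degree at most $\lceil\gamma\rceil$. By (3), $\|f_\star-f^\circ\|_{L^2}\le\nu$.

View $G'$ as a $D\times D^j$ matrix. For an atom $w$ of $\pi$ with sign $e_w$, let
$$w'=(1-\theta^2)w+\frac\theta{\sqrt D}\Big(e_wG't_w+\sqrt{1-|t_w|^2}\,Z\Big).$$
The vector in parentheses is standard normal. Define
$$\tilde g=\int\mathbb E_Z\phi_{w'}\,d\pi(w)+f^\circ-Sf^\circ,\qquad\Delta=\tilde g-\hat f.$$
Then $\bar\Delta:=\mathbb E'\Delta=(S-I)(\hat f-f^\circ)$. For $\kappa\in[0,1]$, using $\hat f+\kappa\Delta$ as a candidate in $\Psi_\lambda(\epsilon')$ gives
$$\Gamma\ge\kappa\Big[\frac\sigma{\sqrt n}\mathbb E'\langle G',\mathcal Q\tilde g\rangle+\langle\epsilon^0-h,\bar\Delta\rangle_n-\lambda\big(\mathbb E'J(\tilde g)-J\big)\Big]-\frac{\kappa^2}2\mathbb E'\|\Delta\|_n^2.\tag{12}$$

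**II. The gain.** Let $\Theta(u)=u^{\otimes k}/|u|^j$ and $\beta_w(u)=\langle t_w,(u/|u|)^{\otimes j}\rangle$. Since $\beta_w$ is homogeneous of degree zero, $\operatorname{div}(u\beta_w(u))=D\beta_w(u)$. Gaussian integration by parts in $G'$ therefore gives
$$e_w\,\mathbb E\langle G',\Theta(w')\rangle=\theta\sqrt D\;\mathbb E\beta_w(w')\ge\theta\sqrt D\,(|t_w|^2-C\theta).$$
The inequality uses $\beta_w(\tilde w)=|t_w|^2$ and $\mathbb E\big|w'/|w'|-\tilde w\big|\le C\theta$.

By Lemma C.2 and homogeneity, $\mathcal Q\phi_{w'}=b_k\Theta(w')+|w'|\,\mathcal E(w'/|w'|)$. By Cauchy–Schwarz, the error term contributes at most $d^{-c}\sqrt D$ to $|\mathbb E\langle G',\mathcal Q\phi_{w'}\rangle|$. Integrating against $\pi$ and using Lemma A.3,
$$\frac\sigma{\sqrt n}\mathbb E'\langle G',\mathcal Q\tilde g\rangle\ge c\,\theta\alpha^3J\nu.\tag{13}$$

**III. The mean displacement.** Lemma C.3 gives
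$$|\langle\epsilon^0,\bar\Delta\rangle_n|\le C(J+R)\,\theta^{3/2}\nu\sqrt{\ln d}=o(\theta\alpha^3J\nu).$$
Also $\|\bar\Delta\|_{L^2}\le2(r+\nu)$ and $J(\bar\Delta)\le2(J+R)$. Hence $\|\bar\Delta\|_n\le L\bar r$ by Lemma A.1(c), and $|\langle h,\bar\Delta\rangle_n|\le L\bar r^2$.

**IV. The penalty.** Write $\rho^\circ-S\rho^\circ=(1-s_0)\bar\rho+P$. The constant term is at least $c\theta^2$. The polynomial $P$ has mean zero and degree at most $\lceil\gamma\rceil$. By (3) and Assumption 2, $\|P\|_{L^2}\le2RD^{-(s-1)/2}$.

Harmonics of degree $l$ satisfy $\|Y\|_{L^q}\le(q-1)^{l/2}\|Y\|_{L^2}$ for $q\ge2$ (Beckner, 1992). Since $s>1$, for a large fixed $q$ the negative part of $\rho^\circ-S\rho^\circ$ has integral at most
$$\|P\|_{L^q}^q/(c\theta^2)^{q-1}\le1/n.$$
Together with (7), this gives
$$\mathbb E'J(\tilde g)\le s_0J+(1-s_0)\bar\rho+2/n\le J+3r+2/n.$$
As $\lambda\le L\bar r$, we obtain $\lambda(\mathbb E'J(\tilde g)-J)\le L\bar r^2$.

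**V. The variance.** For $x\in\mathbb S^d$, the gradient of $\tilde g(x)$ with respect to $G'$ is
$$\theta\,x\otimes\int\mathbb P_Z(w'\cdot x>0)\,t_w\,d|\pi|(w).$$
By Cauchy–Schwarz and Lemma A.3, its squared norm is at most $2J^2/(\alpha^3N)$. The Gaussian Poincaré inequality, Step III and (10) give
$$\mathbb E'\|\Delta\|_n^2\le LJ^2D^{-j}.$$

**VI. Conclusion.** For $L_*$ large, the terms $L\bar r^2$ are negligible compared with (13). So (12) becomes
$$\Gamma\ge\kappa J\nu/L-\kappa^2LJ^2D^{-j}.$$
Maximizing over $\kappa\in[0,1]$ gives
$$\Gamma\ge\frac1L\min\{J\nu,\ \nu^2D^j\}=\frac\omega L\min\{JD^{-j/2},\ \omega\}.$$
Comparison with (11) proves the proposition. ∎

### A.6 Final proof of Theorem 3.1 and Theorem 3.2

*Proof of Theorem 3.1.* We may assume $r\le c_0/6$. Apply Proposition A.5 with $k'=k$ and $k'=k+2$, with a common logarithmic factor $L_2$. Put $\omega_{k'}=\sqrt{D^{k'}/n}$, which tends to zero polynomially in both cases.

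If $J\le D^{(k'-1)/2}/(2L_2)$, then $J\nu$ is at most half of the lower bound in that proposition. In that case,
$$r\ge\frac1{2L_2}\min\{\omega_{k'},\ JD^{(1-k')/2}\}.\tag{14}$$
There are three ranges of $J$.

(i) If $J\le D^{(k-1)/2}/(2L_2)$, use (14) with $k'=k$, together with $J\ge c_0/2$.

(ii) If $D^{(k-1)/2}/(2L_2)<J\le D^{(k+1)/2}/(2L_2)$, use (14) with $k'=k+2$. It gives $r\ge\min\{\omega_{k+2},1/D\}/L$. This is at least $\omega_k/L$, because $D\omega_k=\omega_{k+2}\le1$.

(iii) If $J>D^{(k+1)/2}/(2L_2)$, Lemma A.2 with $m\le nd$ gives $r\ge\omega_k/L$.

In each range, $r^2\ge\min\{d^k/n,d^{1-k}\}/L$. ∎

*Proof of Theorem 3.2.* Take $\lambda^\star=2A$. Since $V\le A(J+R)$, the middle inequality of (4) gives $J\le3R$ and $\|h\|_n^2\le6AR$. Lemma A.1(c) then gives $r^2\le L\nu$.

For $\gamma\in\{7,11,\dots\}$, apply Theorem 3.1 with $k=(\gamma+1)/2$. Both terms in its minimum have order $\sqrt{d/n}$. ∎

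## B Proof of Theorem 4.1

**The number of neurons.** We use an exponential version of the relation between support size and degrees of freedom of the Lasso (Zou et al., 2007).

Condition on the design. Let $\Pi$ be the projection in $\mathbb R^n$ onto the span of the active neurons of an irreducible solution. It has rank $m$. For small $u\in\mathbb R^n$, changing the outer weights moves the fitted vector by $\pm\Pi u$ without changing their signs. The two changes in total weight cancel, so
$$\Psi_\lambda(\epsilon+u)+\Psi_\lambda(\epsilon-u)-2\Psi_\lambda(\epsilon)\ge\|\Pi u\|_n^2.$$
The Jacobian of $\epsilon\mapsto h$ exists and is symmetric almost everywhere, and there $\nabla h\succeq\Pi$.

For $t=n^{-1/2}$, the map $\epsilon\mapsto\epsilon+th$ is Lipschitz, and it is injective by monotonicity of $h$. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I+t\nabla h)\exp\Big(-\frac{2\sqrt n\,V+\|h\|_n^2}{2\sigma^2}\Big)\Big]\le1.$$
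By Markov's inequality, with probability at least $1-1/n$,
$$m\ln(1+t)\le\frac{2\sqrt n\,V+\|h\|_n^2}{2\sigma^2}+\ln n.$$
We have $V\le A(J+R)$, and $\|h\|_n\le C$ by (4). This proves the bound on $m$.

**The excess risk.** We may assume $r\le1$. If $J\ge L_1$, Lemma A.2 gives $r^2\ge J^2/(Lm)\ge1/(L\sqrt{nd})$. This suffices because $b\le R$.

If $J<L_1$, then $m\le L\sqrt{nd}$. Put $\ell=\lceil\ln d\rceil$. For $i\le\ell$, the matrix $T_i(\pi)$ is a partial trace of $T_\ell(\pi)$. Partial traces do not increase the nuclear norm, and $T_\ell(\pi)$ has rank at most $m$. Hence $\|T_i(\pi)\|_{HS}\le\sqrt m\|T_\ell(\pi)\|_{HS}$.

Split the sum $b^2=\sum_i\Phi_{2i}\|T_i(\rho)\|_{HS}^2$ at $i=\ell$, and replace $\rho$ by $\pi$ in the first part. Since $\mathbb E(w\cdot w')^{2i}$ decreases in $i$,
$$b\le\sqrt m\,\|T_\ell(\pi)\|_{HS}+r+R(2\ell/D)^{\ell/2}.$$
By (5) and $b\ge d^{-C}$, this gives $b\le L\sqrt{m+1}\,r$, as required. ∎

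## C Auxiliary lemmas

By standard concentration on the sphere, with high probability the design satisfies
$$\frac1n\sum_ix_ix_i^\top\preceq\frac4DI,\qquad\max_{i\ne l}|x_i\cdot x_l|\le D^{-1/3}.\tag{15}$$
We write $\mathrm h_q$ for the normalized Hermite polynomial of degree $q$.

The first lemma adapts the harmonic construction of Bubeck et al. (2020) to exact interpolation without biases.

**Lemma C.1.** *Under (15), every $u\in\mathbb R^n$ is interpolated by some $g$ with $J(g)\le L\|u\|_\infty/\nu$.*

*Proof.* By iterating on the residual, it suffices to fit each $u$ with $\|u\|_\infty\le1$ to within $1/2$ in every coordinate. Fix an odd integer $q>3\gamma$. By (15), the matrix $((x_i\cdot x_l)^q)_{i,l}$ has norm at most $2$.

Let $\varsigma(z)=\mathbb E(z+Z_1)_+$, with $Z_1$ standard normal. On the sphere $\varsigma(w\cdot x)=\mathbb E((w+Z)\cdot x)_+$, so this function of $x$ has $J\le1+|w|/\sqrt D$. Since $q$ is odd, $\beta:=\mathbb E[\varsigma'(Z_1)\mathrm h_q(Z_1)]\ne0$.

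For $W\sim N(0,I_D)$, put $v=\nu\sum_lu_l\,\mathrm h_q(W\cdot x_l)\,x_l$. Then $\mathbb E|v|^2\le2D$ and $\mathbb E(v\cdot x_i)^2\le8$. Moreover,
$$\frac{\mathbb E[\varsigma'(W\cdot x_i)\,v\cdot x_i]}{\beta\nu}=\sum_lu_l(x_i\cdot x_l)^{q+1}=u_i+o(1).\tag{16}$$

We replace the derivative in (16) by an average of neurons. Fix a real Schwartz function $\chi$ with $\int\chi(t)e^{\mathrm it\xi}dt=\mathrm i\xi$ for $|\xi|\le1$. Put $\Lambda=(\ln n)^{q+1}$ and $\chi_\Lambda(t)=\Lambda^2\chi(\Lambda t)$. The representation
$$\varsigma(z)=\varsigma(0)+\frac z2+\frac1{2\pi}\int\frac{1-\cos z\xi}{\xi^2}e^{-\xi^2/2}d\xi$$
gives, for all real $z$ and $a$,
$$\Big|\int\chi_\Lambda(t)\varsigma(z+ta)\,dt-a\varsigma'(z)\Big|\le C\int_{|a\xi|>\Lambda}\frac{|a|}{|\xi|}e^{-\xi^2/2}d\xi\le Ca^2e^{-\Lambda^2/(2a^2)}.$$

Take $a=v\cdot x_i$, a Gaussian polynomial of degree $q$ with bounded second moment. Hypercontractivity gives $\mathbb P(|a|>(\ln n)^q)\le Ce^{-c(\ln n)^2}$, so the expected error is $o(\nu)$. Thus
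$$g(x)=\frac1{\beta\nu}\,\mathbb E\int\chi_\Lambda(t)\,\varsigma((W+tv)\cdot x)\,dt$$
satisfies $g(x_i)=u_i+o(1)$ uniformly in $i$ and $u$, and $J(g)\le C\Lambda/\nu$. ∎

**Proof of Lemma A.1.** Part (a) follows from (15) and the law of large numbers.

For (b), take a Gaussian union bound over the points and pairs of a $1/n$-net, which has at most $(3n)^D$ points. Use (a) both for the variances and to extend the bounds off the net.

For (c), the class $\{J\le1\}$ is uniformly bounded by $\sqrt D$. By contraction, its Rademacher complexity is at most $2\nu$ on every sample. We use two results of Srebro et al. (2010), specialized to this class and the squared loss.

- Their Theorem 1 gives $\|g\|_{L^2}^2\le2\|g\|_n^2+C\nu^2(\ln n)^3$ for all $g$ in the class, with probability at least $1-1/n$.
- Their Lemma 2.2 bounds the empirical Rademacher complexity of $\{g^2:J(g)\le1,\ \|g\|_n^2\le u\}$ by $C\sqrt u\,\nu(\ln n)^{3/2}$.

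The first result and homogeneity give the second inequality in (c). For the other, let $\Xi$ be the supremum of $\|g\|_n^2$ over $J(g)\le1$ and $\|g\|_{L^2}\le\nu$. Symmetrization and the second result give
$$\mathbb E\Xi\le\nu^2+C\nu(\ln n)^{3/2}\sqrt{\mathbb E\Xi}.$$
Hence $\Xi\le L\nu^2$ with high probability, and homogeneity finishes (c).

For (d), $\|\epsilon\|_\infty\le\ln n$ with high probability. By Lemma C.1, $y$ has an interpolant with $J\le B:=L/\nu$. Comparison with it gives $J\le B$ and $\|y-\hat f\|_n^2\le2\lambda B$.

Now let $J\ge2R$. If $\lambda B\ge\sigma^2/32$, then (4) gives $V\ge\lambda J/2\ge cJ/B$. Otherwise $\|\epsilon-h\|_n\le\sigma/4$, so
$$V\ge\|\epsilon\|_n(\|\epsilon\|_n-\sigma/4)\ge\sigma^2/8\ge cJ/B.\qquad∎$$

**Lemma C.2.** *Let $\gamma>4$, and let $k$ be even with $2\le k<\gamma$. There are a constant $b_k>0$ and a random linear map $\mathcal Q:(\mathbb R^n,\|\cdot\|_n)\to(\mathbb R^D)^{\otimes k}$, constructed without using $\epsilon$, such that the following holds with high probability. We have $\|\mathcal Q\|\le1$, and $\mathcal E(w)=\mathcal Q\phi_w-b_kw^{\otimes k}$ satisfies*
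$$\Big(\mathbb E_G\sup_{w\in\mathbb S^d}\langle G,\mathcal E(w)\rangle^2\Big)^{1/2}\le d^{-c}\sqrt D.$$

*Proof.* Multiply each $x_i$ by an independent radius to obtain $z_i\sim N(0,I_D)$. Let $\mathbf h(z)$ be the symmetric Hermite tensor with $\langle\mathbf h(z),w^{\otimes k}\rangle=\mathrm h_k(w\cdot z)$ for unit $w$. Its covariance is $\Pi_{\rm sym}$.

Put $\mathbf h_i=\mathbf h(z_i)\mathbf 1\{|z_i|^2\le2D\}$, so that $|\mathbf h_i|^2\le CD^k$. Define
$$\mathcal Qu=\pm\frac1{2n}\sum_iu_i\mathbf h_i.$$
Since $k<\gamma$, the matrix Chernoff inequality (Tropp, 2012) gives $n^{-1}\sum_i\mathbf h_i\mathbf h_i^\top\preceq4I$ with high probability. Thus $\|\mathcal Q\|\le1$.

The variable $\phi_w(x)\mathbf 1\{|z|^2\le2D\}$ is within $CD^{-1/2}$ of $(w\cdot z)_+$ in $L^2$. Bessel's inequality therefore gives
$$|\mathbb E\mathcal Q\phi_w-b_kw^{\otimes k}|\le CD^{-1/2},\qquad 2b_k=\pm\mathbb E[(Z_1)_+\mathrm h_k(Z_1)].$$
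The last expectation is non-zero for even $k$. We choose the sign so that $b_k>0$.

We use the following form of the inequality of Talagrand (1996b). Let $\xi_i$ be i.i.d. vectors with $|\xi_i|\le B$ and $\mathbb E\xi_i\xi_i^\top\preceq vI$. With probability at least $1-e^{-u}$, their average is within
$$C\Big(\sqrt{\mathbb E|\xi_1|^2/n}+\sqrt{vu/n}+Bu/n\Big)$$
of its mean. For $\xi_i=\phi_w(x_i)\mathbf h_i$ we have $\mathbb E|\xi_1|^2\le CD^k$, and we may take $v=D$ and $B=CD^{(k+1)/2}$.

Take $u=CD\ln n$ and a union bound over a $1/n$-net. Since $\gamma>\max\{k,4\}$, all three terms are at most $d^{-c}$. As $\mathcal E$ is $C$-Lipschitz, $\sup_w|\mathcal E(w)|\le Cd^{-c}$. The Gaussian maximal inequality on the same net bounds the quantity in the lemma by $Cd^{-c}\sqrt{D\ln n}+CD^{k/2}/n$. Decreasing $c$ completes the proof. ∎

**Lemma C.3.** *With $S$, $\theta$ and $\epsilon^0$ as in Appendix A, with high probability*
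$$\sup_{w\in\mathbb S^d}|\langle\epsilon^0,S\phi_w-\phi_w\rangle_n|\le C\theta^{3/2}\nu\sqrt{\ln d}.$$

*Proof.* Put $z=\sqrt D\,w\cdot x$, so that $S\phi_w(x)=\mathbb E((1-\theta^2)z+\theta Z_1)_+$. Since $0\le\mathbb E(a+\theta Z_1)_+-a_+\le\theta e^{-a^2/(2\theta^2)}$,
$$|S\phi_w-\phi_w|\le\theta^2\phi_w+\theta e^{-z^2/(8\theta^2)}.$$

The density of $z$ is bounded uniformly in $d$, so $\mathbb Ee^{-z^2/(4\theta^2)}\le C\theta$. By Hoeffding's inequality, with high probability the corresponding sample means are at most $C\theta+C\nu\sqrt{\ln d}\le C\theta$ at all points of a $1/n$-net. Hence $\|S\phi_w-\phi_w\|_n\le C\theta^{3/2}$ on the net, and a Gaussian union bound proves the claim there.

By (15), the map $w\mapsto S\phi_w-\phi_w$ is $4$-Lipschitz in $\|\cdot\|_n$. Also $\|\epsilon^0\|_n\le C$ with high probability. This extends the claim to the whole sphere. ∎
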